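# Cycles, Ladders and Cutting Planes for the Clique Problem with Multiple-Choice Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *clique problem with multiple-choice constraints* (CPMC) asks for a clique meeting every subset of a given $k$-partition of a graph. If the dependency graph is a forest, clique constraints describe the stable set polytope of the conflict graph. We determine how far cutting planes carry this result when the subsets have at most $d$ vertices and the dependency graph ranges over a class closed under subgraphs. For every fixed $d\ge 3$, the facet coefficients are bounded if and only if the Chvátal rank is bounded, and this happens if and only if the class excludes long cycles. A single long cycle with subsets of size at most three already produces any prescribed positive integers among the coefficients of one facet. For every fixed $d\ge 6$, boundedly many rounds of lift-and-project cuts, split cuts or lattice cuts of any fixed dimension suffice if and only if the class excludes a ladder as a minor. Finally, we answer a question of Bärmann et al.: separating odd-clique-cycle constraints is NP-complete under a series-parallel dependency graph if one subset may have unbounded size.

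**Keywords:** Clique Problem, Multiple-Choice Constraints, Stable Set Polytope, Chvátal Rank, Split Rank, Graph Minors

**Mathematics Subject Classification (MSC2020):** 90C10, 90C27, 90C57, 05C69, 05C83

# 1 Introduction

An instance $(G,\mathcal V)$ of the *clique problem with multiple-choice constraints* (CPMC) consists of a graph $G$ and a partition $\mathcal V=\{V_1,\dots,V_k\}$ of $V(G)$ into stable sets. Vertices adjacent in $G$ are called *compatible*, and the task is to choose pairwise compatible vertices, one from each subset. Equivalently, we seek a stable set of size $k$ in the *conflict graph* $\overline G$, in which every $V_i$ is a clique. The *dependency graph* $\mathcal G$ has vertex set $\mathcal V$. Two subsets are adjacent in $\mathcal G$ if some edge of $\overline G$ joins them.

If $\mathcal G$ is a forest, then $\overline G$ is perfect [5]. Bärmann, Gemander, Merkert, Wiertz and Zaragoza Martínez [6] took the step to series-parallel dependency graphs. They solved this case by dynamic programming and introduced *odd-clique-cycle* (OCC) constraints as cutting planes. For hole dependency graphs with subsets of size two, they obtained a complete description after two simple reductions. They proposed larger treewidth and other notions of sparsity for further study, and asked whether general OCC constraints can be separated in polynomial time.

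The question behind this line of work is which dependency graphs admit a simple description in the original variables, or one that a few rounds of cutting planes can reach. We answer it for subsets of bounded size. The answer depends on the type of cut, and in neither case is it bounded treewidth.

**Contribution** Fix a class of dependency graphs that is closed under subgraphs and a bound $d$ on the subset size. All ranks refer to the clique relaxation of the stable set polytope of $\overline G$.

Our first characterization (Theorem 4.6) holds for $d\ge3$. Bounded facet supports, bounded facet coefficients and bounded Chvátal rank are each equivalent to a bound on the length of cycles in the class. Without such a bound, any finite list of positive integers occurs among the coefficients of a facet (Theorem 4.4).

Our second characterization (Theorem 5.4) holds for $d\ge6$. The split rank is bounded if and only if some ladder is excluded as a minor. The same criterion governs the weaker lift-and-project closure and the stronger lattice closures of any fixed dimension. For series-parallel dependency graphs and fixed $d\ge 6$, all these ranks are $\Theta(\log k)$ in the worst case.

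Finally, we show that separating OCC constraints is NP-complete under a series-parallel dependency graph with one subset of unbounded size (Theorem 6.1). The conflict graphs in the reduction have only linearly many maximal cliques. On them, the algorithm of [6] for the subclass of *embedded* OCC constraints runs in polynomial time.

**Related Literature** Stable set polytopes of series-parallel graphs are described by non-negativity, edge and odd-cycle constraints [9]. Large facet coefficients are known to arise from compositions of graphs [4], and complicated facets also occur for other polynomially solvable problems [20]. The point of our construction is that it needs only one cycle in $\mathcal G$ and subsets of size at most three.

Lower bounds on the Chvátal rank of stable set polytopes go back to [11]; see [2] for more recent bounds on several ranks. From [11] we take the general strategy of exhibiting points that survive round after round. The maximum Chvátal rank in the $n$-dimensional unit cube is $\Theta(n^2)$ [14, 21]. The authors of [7] characterize the 0/1 sets for which *every* relaxation in the cube has bounded Chvátal rank, whereas we fix the relaxation and vary the dependency graph.

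With additional variables, bounded treewidth is enough. It yields compact extended formulations [18] and bounded Sherali–Adams rank [8]. Our lower bounds apply to conflict graphs of bounded treewidth. Split cuts were introduced in [12], lift-and-project cuts in [3] and lattice closures in [13]. The structure theorem for excluded ladders that we use is due to [16].

**Structure of the Paper** Section 2 collects notation and known results. Section 3 bounds facet supports in the absence of long cycles. Section 4 constructs the facets for holes and completes the first characterization. Section 5 proves the second one. Section 6 treats OCC constraints, and Section 7 concludes.

# 2 Notation and Preliminaries on Cutting Planes

We write $x(U)=\sum_{v\in U}x_v$. The stable set polytope of $\overline G$ is denoted by $\mathrm{STAB}(\overline G)$, and its *clique relaxation* is
$$\mathrm{QSTAB}(\overline G)=\{x\ge0 : x(C)\le1 \text{ for all cliques } C \text{ of } \overline G\}.$$
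A facet-defining inequality $a^\top x\le\alpha$ of $\mathrm{STAB}(\overline G)$ is *nontrivial* if it is not a non-negativity constraint. Then $a\ge0$ and $\alpha>0$, and we scale $a$ to have coprime integer entries. The *support graph* $\overline G[a]$ is induced by the vertices with $a_v>0$. Its dependency graph is denoted by $\mathcal G[a]$.

A *hole* is a chordless cycle, and the *ladder* of length $k$ is the $2\times k$ grid. Throughout, $\mathcal H$ is a class of graphs closed under subgraphs. We write $\mathcal I(\mathcal H,d)$ for the set of instances with $\mathcal G\in\mathcal H$ and $|V_i|\le d$ for all $i$.

## 2.1 Closures and Ranks

The *Chvátal closure* of a polytope $P$ is defined by all cuts $c^\top x\le\lfloor\max_{y\in P}c^\top y\rfloor$ with $c$ integral. For a convex set $P\subseteq[0,1]^n$, the *lift-and-project*, *split* and *$t$-lattice closures* are
$$\begin{aligned}
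\mathrm{LIFT}(P)&=\bigcap_{v}\operatorname{conv}\{x\in P: x_v\in\{0,1\}\},\\
\mathrm{SPLIT}(P)&=\bigcap_{\pi\in\mathbb Z^n,\ \pi_0\in\mathbb Z}\operatorname{conv}\{x\in P:\pi^\top x\notin(\pi_0,\pi_0+1)\},\\
\mathrm{LAT}_t(P)&=\bigcap_{\Pi\in\mathbb Z^{t\times n}}\operatorname{conv}\{x\in P:\Pi x\in\mathbb Z^t\}.
\end{aligned}$$
These operators are monotone and keep all integer points. For $t\ge1$ they satisfy
$$\mathrm{LAT}_t(P)\subseteq\mathrm{SPLIT}(P)\subseteq\mathrm{LIFT}(P).\tag{1}$$
The *rank* of an instance for an operator is the number of applications needed to turn $\mathrm{QSTAB}(\overline G)$ into $\mathrm{STAB}(\overline G)$.

The CPMC polytope is the face of $\mathrm{STAB}(\overline G)$ given by $x(V_i)=1$ for all $i$. Upper bounds on ranks pass to the corresponding face of the relaxation by monotonicity. Conversely, add to each $V_i$ a slack vertex with no conflicts outside $V_i$. The corresponding face for the new instance is the image of the old clique relaxation under an affine bijection that preserves integrality in both directions. Hence our rank characterizations also hold for the CPMC polytope, with the thresholds for $d$ raised by one.

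## 2.2 Results from the Literature

**Theorem 2.1** (Chvátal [10])**.** *If $F$ is perfect, then $\mathrm{QSTAB}(F)=\mathrm{STAB}(F)$. If $F$ is the union of two induced subgraphs $F_1,F_2$ that intersect in a possibly empty clique, then $x\in\mathrm{STAB}(F)$ if and only if the restrictions of $x$ lie in $\mathrm{STAB}(F_1)$ and $\mathrm{STAB}(F_2)$.*

As a consequence, $\mathcal G[a]$ is connected and has no cut vertex for every nontrivial facet [6, Theorem 4.5].

**Theorem 2.2** (Dirac [15])**.** *A 2-connected graph containing a path of length $\ell$ contains a cycle of length at least $\sqrt\ell$.*

Call a vertex colouring *good* if in every 2-connected subgraph some colour occurs exactly once.

**Theorem 2.3** (Huynh, Joret, Micek, Seweryn and Wollan [16])**.** *For every $k$ there is an $s$ such that every graph without the ladder of length $k$ as a minor has a good colouring with at most $s$ colours.*

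**Theorem 2.4** (Balas, Ceria and Cornuéjols [3])**.** *For a polytope $P\subseteq[0,1]^n$ and a set $U$ of coordinates,*
$$\mathrm{LIFT}^{|U|}(P)\subseteq\operatorname{conv}\{x\in P:x_v\in\{0,1\}\text{ for all }v\in U\}.$$

**Theorem 2.5** (Khinchin's flatness theorem, see [17])**.** *For every $t$ there is an $\omega_t$ with the following property. Let $\Lambda$ be a full lattice in a real vector space of dimension at most $t$, and let $K$ be a convex body in this space. If $\max_K\varphi-\min_K\varphi>\omega_t$ for every nonzero linear functional $\varphi$ that is integral on $\Lambda$, then $K$ contains a point of $\Lambda$.*

# 3 Dependency Graphs without Long Cycles

We first show that a small separator cannot split a support graph into many pieces.

**Lemma 3.1.** *Let $F=\overline G[a]$ be the support graph of a nontrivial facet, and let $S\subseteq V(F)$. The number of components of $F-S$ is at most the number of stable subsets of $S$.*

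*Proof.* Let $F_1,\dots,F_r$ be the components. For a stable set $\sigma\subseteq S$, let $h_j(\sigma)$ be the maximum $a$-weight of a stable set in $F_j$ with no neighbour in $\sigma$. It suffices to show that the functions $h_1,\dots,h_r$ are linearly independent.

Suppose $\sum_j\mu_jh_j=0$. Define $b=\mu_ja$ on $F_j$ and $b=0$ elsewhere. Every stable set $T$ on the facet has maximum weight, so $a(T\cap F_j)=h_j(T\cap S)$ for all $j$. Thus $b(T)=0$. Since $\alpha>0$, the incidence vectors of these sets span $\mathbb R^{V(G)}$. Hence $b=0$, and all $\mu_j$ vanish. □

**Theorem 3.2.** *Suppose that all subsets have at most $d$ vertices and that $\mathcal G$ has no cycle longer than $c$, where $c\ge2$. Let $h=c^2+1$. Then every facet of $\mathrm{STAB}(\overline G)$ has at most $dh(d+1)^{h^2}$ nonzero coefficients.*

*Proof.* We may assume that the facet is nontrivial and that $\mathcal G[a]$ has at least three vertices. Then $\mathcal G[a]$ is 2-connected. By Theorem 2.2, a depth-first search tree of $\mathcal G[a]$ has at most $h$ levels.

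Consider a node of this tree, and let $S$ consist of the support vertices in the subsets on its path to the root. The subtrees of different children lie in different components after this path is deleted. The set $S$ is covered by at most $h$ cliques of size at most $d$, so it has at most $(d+1)^h$ stable subsets. By Lemma 3.1, this also bounds the number of children. The tree therefore has at most $h(d+1)^{h^2}$ nodes. □

For fixed $c$ and $d$, a finite list of weighted graphs thus provides all nontrivial facets of all instances.

# 4 Hole Dependency Graphs

We now construct facets whose support graphs resemble a ladder closed to a ring. The weights on the two rails add up to a constant $\lambda>0$, and a small gadget moves weight from one rail to the other.

## 4.1 Segments and Rings

**Definition 4.1** (Segments)**.** *A* segment *is one of the following graphs with vertex weights $a$.*

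**Rung** *A single edge whose ends have non-negative weights with sum $\lambda$. It forms one* layer, *which is both the* entry *and the* exit.

**Doubler** *The ladder with edges $u_iv_i$ $(1\le i\le4)$ and $u_iu_{i+1},v_iv_{i+1}$ $(1\le i\le3)$, together with two vertices $w_2,w_3$ that have the neighbourhoods*
$$N(w_2)=\{u_1,v_1,u_2,v_2,v_3\},\qquad N(w_3)=\{v_2,u_3,v_3\}.$$
*For $0<p\le q$ with $p+q=\lambda$, the weights are as follows.*

| Vertices | $u_1,u_2,w_3$ | $v_1,v_2,v_3,w_2$ | $u_3,u_4$ | $v_4$ |
|---|---|---|---|---|
| Weight | $p$ | $q$ | $2p$ | $q-p$ |

*The vertices with index $i$ form the $i$-th* layer. *One of the layers $1$ and $4$ is the* entry, *and the other is the* exit.

Every layer is a clique of size at most three, and edges only join equal or consecutive layers. A doubler connects the weight pairs $\{p,q\}$ and $\{2p,q-p\}$ and may be used in either direction.

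Each segment has two *straight sets*. For a rung these are the two singletons. For a doubler they are $\{u_1,v_2,u_3,v_4\}$ and $\{v_1,u_2,v_3,u_4\}$. A pair $(y,z)$ of an entry vertex and an exit vertex is *straight* if both lie in the same straight set, and *switching* otherwise. Let $M(y,z)$ be the maximum weight of a stable set of the segment that avoids the entry vertex other than $y$ and the exit vertex other than $z$.

**Lemma 4.2.** *Every segment has the following properties.*

1. *There is a constant $\kappa$ such that*
$$M(y,z)=\kappa+\frac{a_y+a_z}{2}-\begin{cases}0,&\text{if $(y,z)$ is straight,}\\ \lambda/2,&\text{if $(y,z)$ is switching.}\end{cases}\tag{2}$$
*For a straight pair, the maximum is attained by its straight set.*
2. *Let $b$ be a vector that, for each switching pair, is constant on the stable sets attaining the maximum. If $b=\mu a$ on the entry layer, then $b=\mu a$ on the whole segment.*

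*Proof.* For a rung, both statements are immediate with $\kappa=0$. Consider a doubler. The stable sets
$$\{v_2,u_3,v_4\},\ \{v_1,u_3,v_4\},\ \{w_2,u_3,v_4\},\ \{v_1,u_2,w_3,v_4\},\ \{v_1,u_2,v_3\}\tag{3}$$
avoid $u_1,u_4$ and have weight $p+2q$. This is optimal, because the cliques
$$\{v_1,v_2,w_2\},\ \{u_2,u_3\},\ \{u_3,v_3,w_3\},\ \{v_3,v_4\}$$
with multipliers $q,\,p,\,p,\,q-p$ cover the weights of all vertices other than $u_1,u_4$. Likewise, the stable sets
$$\{u_2,v_3,u_4\},\ \{u_1,v_3,u_4\},\ \{u_1,v_2,u_4\},\ \{u_1,v_2,u_3\},\ \{w_2,w_3,u_4\}\tag{4}$$
avoid $v_1,v_4$ and have weight $3p+q$. Here optimality follows from the cliques
$$\{u_1,u_2,w_2\},\ \{v_2,v_3,w_2\},\ \{v_2,v_3,w_3\},\ \{u_3,u_4\}$$
with multipliers $p,\,q-p,\,p,\,2p$.

A stable set avoiding $v_1,u_4$ has weight at most $p+(p+2q)$, as we see by deleting $u_1$. A stable set avoiding $u_1,v_4$ has weight at most $q+(3p+q)$, as we see by deleting $v_1$. The straight sets attain these two bounds. The four values give (2) with $\kappa=2p+\frac32q$.

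For the second statement, put $p'=b_{u_1}$ and $q'=b_{v_1}$. The first three sets in (3) give $b_{v_2}=b_{w_2}=q'$. The sets in (4) then give $b_{u_2}=b_{w_3}=p'$, $b_{v_3}=q'$ and $b_{u_3}=b_{u_4}$. The last two sets in (3) give $b_{u_3}=2p'$ and $b_{v_4}=q'-p'$. So $b$ is given by the table with parameters $(p',q')$, and either end layer determines these parameters. □

A *ring* is a cyclic sequence of at least three disjoint segments. The exit of each segment is joined to the entry of the next by a perfect matching that pairs vertices of equal weight. The four vertices at such a *junction* induce a 4-cycle.

A *routing* chooses one of the two non-adjacent vertex pairs at every junction. It thereby assigns an entry vertex and an exit vertex to each segment, which then is either straight or switching. Changing the choice at one junction changes the status of exactly two segments. The parity of the number of switching segments is therefore the same for all routings. We call the ring *odd* if this number is odd.

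**Lemma 4.3.** *Consider an odd ring containing a rung with weights $\{\lambda,0\}$. Let $F$ be the subgraph induced by the vertices of positive weight, and let $\alpha$ be the maximum weight of a stable set. Then $a^\top x\le\alpha$ defines a facet of $\mathrm{STAB}(F)$.*

*Proof.* Every stable set meets each junction within a non-adjacent pair, so it conforms to some routing. Given a routing, the stable sets in the segments can be chosen independently. The two vertices chosen at a junction have total weight $\lambda$. By (2), the best weight for a routing is therefore a constant minus $\lambda/2$ times the number of switching segments.

Fix a segment $\Sigma$. Choose either pair at its exit junction, and continue around the ring so that all other segments are straight. Since the ring is odd, $\Sigma$ then switches. This gives two optimal routings. They differ at every junction, so they realize both switching pairs of $\Sigma$.

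Now let $b\in\mathbb R^{V(F)}$ be constant on the maximum-weight stable sets of $F$. Extend $b$ by zero to the ring. It is then constant on the maximum-weight stable sets of the ring. By the previous paragraph, it satisfies the hypothesis of Lemma 4.2(2) on every segment.

Next, let $zz'$ be a matching edge from the exit of $\Sigma$ to the entry of the next segment $\Sigma'$. Take the routing that chooses $z$ and in which only $\Sigma'$ switches. Let $T$ consist of the straight sets that this routing selects in all other segments, together with the straight set of $\Sigma'$ through its chosen exit vertex. The latter set contains $z'$, and $zz'$ is the only edge inside $T$. By (2), deleting $z'$ from this straight set leaves an optimal set for the switching pair of $\Sigma'$. So $T\setminus\{z'\}$ has maximum weight. Since $a_z=a_{z'}$, so does $T\setminus\{z\}$. Hence $b_z=b_{z'}$.

On the rung with weights $\{\lambda,0\}$, we have $b=\mu a$ for some $\mu$. This equation now propagates through all junctions and segments. Thus $b=\mu a$, and the face is a facet. □

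## 4.2 Facets with Prescribed Coefficients

**Theorem 4.4.** *Let $m\ge1$ and $r\ge0$, let $c_1,\dots,c_r<2^m$ be positive integers, and let $k>8m(r+1)$. There is an instance with subsets of size at most three whose dependency graph is a hole of length $k$, such that one facet of $\mathrm{STAB}(\overline G)$ has $1,\,2^m,\,c_1,\dots,c_r$ among its coefficients.*

*Proof.* Let $\lambda=2^m$. Consider integers $0<p\le q$ with $p+q=\lambda$. They are odd multiples of the same power of two. The step $\{p,q\}\mapsto\{2p,q-p\}$ therefore at least doubles the largest power of two dividing both numbers. It reaches $\{\lambda,0\}$ within $m$ repetitions.

For each $c\in\{1,c_1,\dots,c_r\}$, we thus have a chain of at most $2m$ doublers leading from $\{\lambda,0\}$ to $\{c,\lambda-c\}$ and back. Concatenate these chains. The result has $k_0\le8m(r+1)$ layers.

Close it to a ring with $k-k_0$ or $k-k_0+1$ consecutive rungs of weights $\{\lambda,0\}$. Inserting a rung at a junction, while keeping the choices of a routing, adds one switching segment. So one of the two rings is odd. Delete its vertices of weight zero, and let $\overline G$ be the resulting graph. Lemma 4.3 provides the facet.

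We take the layers as subsets. The rungs have become a path of single vertices. If there are $k+1$ layers, we merge two consecutive vertices of this path into one subset. The dependency graph is then a hole of length $k$. □

**Corollary 4.5.** *For every $k\ge9$, there is an instance with subsets of size at most three and a hole of length $k$ as its dependency graph whose Chvátal rank is at least $\lfloor(k-1)/8\rfloor/\log_2(3k)$.*

*Proof.* We use the standard bound on coefficient growth. Let an integral system $Ax\le\beta$ with $|A_{ij}|\le\Delta$ describe a nonempty polytope in $\mathbb R^n$. Every cut in the Chvátal closure has the form $y^\top Ax\le\lfloor y^\top\beta\rfloor$, where $y\ge0$ has at most $n$ nonzero entries. It is the sum of an integral combination of the rows and the cut with multipliers $y-\lfloor y\rfloor$. So the closure is described by an integral system with left-hand coefficients of absolute value at most $n\Delta$.

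Apply Theorem 4.4 with $r=0$ and $m=\lfloor(k-1)/8\rfloor$. Every integral description of $\mathrm{STAB}(\overline G)$ has a left-hand coefficient of size at least $2^m$. Since $n\le3k$, the rank $\rho$ satisfies $(3k)^\rho\ge2^m$. □

**Theorem 4.6** (First characterization)**.** *Let $\mathcal H$ be closed under subgraphs, and fix $d\ge3$. The following are equivalent.*

1. *The cycles of the graphs in $\mathcal H$ have bounded length.*
2. *Over $\mathcal I(\mathcal H,d)$, the facets of $\mathrm{STAB}(\overline G)$ have supports of bounded size.*
3. *Over $\mathcal I(\mathcal H,d)$, the facets of $\mathrm{STAB}(\overline G)$ have bounded left-hand coefficients.*
4. *The instances in $\mathcal I(\mathcal H,d)$ have bounded Chvátal rank.*

*Proof.* Statement 1 implies 2 by Theorem 3.2. Under 2, only finitely many support graphs $F$ occur up to isomorphism, and each nontrivial facet is also a facet of its $\mathrm{STAB}(F)$. This gives 3. It also gives 4, because each $\mathrm{QSTAB}(F)$ has finite Chvátal rank and a derivation from the clique constraints of $F$ remains valid for $\overline G$. If 1 fails, then $\mathcal H$ contains arbitrarily long holes. Then 3 and 4 fail by Theorem 4.4 and Corollary 4.5. □

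# 5 Ladder Dependency Graphs

Disjunctive cuts handle a hole easily, since fixing the choice in one subset leaves a forest. This idea extends to every class that excludes a ladder.

**Theorem 5.1.** *If all subsets have at most $d$ vertices and $\mathcal G$ has a good colouring with $s$ colours, then the lift-and-project rank is at most $ds$.*

*Proof.* Let $P_j=\mathrm{LIFT}^{dj}(\mathrm{QSTAB}(\overline G))$. We show by induction on $j$ that, whenever $\mathcal U\subseteq\mathcal V$ uses at most $j$ colours, every $x\in P_j$ restricts to a point in the stable set polytope of the conflict graph induced by $\mathcal U$. The case $j=0$ is trivial.

By Theorem 2.1, it suffices to treat each block $\mathcal B$ of the subgraph of $\mathcal G$ induced by $\mathcal U$. If $\mathcal B$ has at most two subsets, its conflict graph is the complement of a bipartite graph and hence perfect.

Otherwise, some $V_i\in\mathcal B$ has a colour that occurs nowhere else in $\mathcal B$. By Theorem 2.4, $x$ is a convex combination of points $y\in P_{j-1}$ that are integral on $V_i$. By induction, each $y$ restricts on $\mathcal B\setminus\{V_i\}$ to a convex combination of stable sets. If $y_v=1$ for some $v\in V_i$, then $y$ vanishes on all neighbours of $v$, so $v$ can be added to each of these stable sets. Thus the restriction of $y$ to $\mathcal B$ lies in the stable set polytope, and so does that of $x$. □

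## 5.1 A Periodic Instance

For the lower bound, we use a ladder with columns $c=1,\dots,k$. Each column has a top and a bottom subset, both copies of $\mathbb Z_6$. We call the choices $(p_c,q_c)$ in these subsets the *state* of the column. Compatibility is defined by
$$p_{c+1}-p_c\in\{0,1\},\qquad q_{c+1}-q_c\in\{0,1\}\tag{5}$$
and by
$$p_1-q_1\in\{1,2\},\qquad p_c-q_c\in\{1,2,4,5\}\ \ (1<c<k),\qquad p_k-q_k\in\{4,5\}.$$
By (5), the difference $p_c-q_c$ changes by at most one from column to column. It can never pass from $\{1,2\}$ to $\{4,5\}$, so the instance has no solution.

A sequence of states on consecutive columns satisfying (5) is a *low walk* if all differences $p_c-q_c$ lie in $\{1,2\}$. It is a *high walk* if they all lie in $\{4,5\}$. For an interval $I=[i,j]$ of columns with $i<j$, let $X(I)$ be the set of all vectors $x$ with the following properties.

- On columns $1,\dots,i$, the vector $x$ is the expected incidence vector of a random low walk that ends in the state $(U+1,U)$, with $U$ uniform on $\mathbb Z_6$.
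- On columns $j,\dots,k$, it is the expected incidence vector of a random high walk that starts in the state $(U'+4,U')$, with $U'$ uniform on $\mathbb Z_6$.
- On the columns of $I$, all its entries are $\frac16$.

Walks can be extended by standing still. Therefore
$$X(I)\subseteq X(I')\quad\text{whenever } I'\subseteq I.\tag{6}$$

Fix $t\ge1$ and an integer $N>12\omega_t$. Put $R=2N+3$ and $\Gamma=R^{t+1}$.

**Lemma 5.2.** *Let $\ell\ge6$ be an integer, and let $P$ be a convex set containing $X(I)$ whenever $|I|\ge\ell$. Then $\mathrm{LAT}_t(P)$ contains $X(I)$ whenever $|I|\ge\Gamma\ell$.*

*Proof.* By (6), we may assume $|I|=\Gamma\ell$. Fix $x\in X(I)$ and an integral matrix $\Pi$ with $t$ rows. We must write $x$ as a convex combination of points $y\in P$ with $\Pi y\in\mathbb Z^t$.

**Choosing an interval** A *move* is a vector $e_{z+1}-e_z$, where $z$ and $z+1$ are consecutive elements of one subset. For an interval $J$, let $W(J)\subseteq\mathbb R^t$ be spanned by the vectors $\Pi g$ for all moves $g$ in its columns.

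Split $I$ into $R$ equal consecutive pieces. If some piece has a smaller space than the whole interval, pass to this piece and repeat. The dimension can drop at most $t$ times. We obtain an interval $J=[i,j]$ with pieces $J_1,\dots,J_R$ of size at least $\ell$ such that
$$W(J_1)=\dots=W(J_R)=W(J)=:W.$$
By (6), we have $x\in X(J)$.

**Fixing the columns outside $J$** Fix outcomes of the two random walks for $x\in X(J)$. Draw $D$ uniformly from $\{0,\dots,5\}$. Continue the low walk for five columns, increasing both coordinates by one in the first $D$ steps and standing still afterwards. Continue the high walk backwards in the same way, decreasing both coordinates. Take expectations over $D$ and fill the remaining columns with $\frac16$.

This gives a point $x'\in X([i+5,j-5])$ that is integral outside $J$. An independent shift of a uniform element of $\mathbb Z_6$ is uniform. Averaging $x'$ over the fixed outcomes therefore gives $x$, and it suffices to treat one such $x'$. Concentrating the mass of each subset in $J$ on one vertex makes $x'$ integral and changes $\Pi x'$ by an element of $W$. Hence
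$$\Pi x'\in\mathbb Z^t+W.\tag{7}$$

**Local perturbations** For $s=1,\dots,N$, choose a move $g_s$ in a column $c_s\in J_{2s}$ and a number $\theta_s\in[-\frac1{12},\frac1{12}]$. We claim that
$$x'+\sum_{s=1}^N\theta_sg_s\in X(J_{2N+2}).\tag{8}$$

Extend both walks of $x'$ up to $J_{2N+2}$. The high walk stands still. So does the low walk, except that it passes from its current state $(U+1,U)$ in column $c_s-1$ to $(U+2,U+1)$ in column $c_s+1$. In column $c_s$ it may use any of the states
$$(U+1,U),\qquad(U+2,U),\qquad(U+2,U+1).$$
The first two differ only in the top subset, and the last two only in the bottom subset. Toss a coin between the two states that differ in the subset of $g_s$.

With fair coins, all entries in these columns remain $\frac16$. Let $g_s=e_{z+1}-e_z$. With probability $\frac16$, the coin decides between $z$ and $z+1$. In this event only, let it choose $z+1$ with probability $\frac12+6\theta_s$. This adds exactly $\theta_sg_s$ to the expected incidence vector and proves (8).

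Since $P$ is convex, (8) gives $x'+K\subseteq P$ for the polytope
$$K=\sum_{s=1}^N\tfrac1{12}\operatorname{conv}\{\pm g: g\text{ is a move in }J_{2s}\},$$
which is symmetric about the origin.

**Reaching the lattice** Let $Y=\{y\in x'+K:\Pi y\in\mathbb Z^t\}$. If $W=\{0\}$, then $x'\in Y$ by (7). Otherwise, let $\psi$ be any linear functional, and let $g^*\in K$ maximize it. The set
$$K'=x'+\tfrac12g^*+\tfrac12K$$
lies in $x'+K$, and $\psi\ge\psi(x')$ holds on it by symmetry.

By (7), the image $\Pi K'$ is an integer translate of a convex body in $W$, and this body is a translate of $\frac12\Pi K$. Let $\varphi\ne0$ be a functional on $W$ that is integral on $W\cap\mathbb Z^t$. Every $J_{2s}$ contains a move $g$ with $|\varphi(\Pi g)|\ge1$. So the body has width at least $N/12>\omega_t$ in direction $\varphi$. By Theorem 2.5, $K'$ meets $Y$.

Thus for every $\psi$, some $y\in Y$ satisfies $\psi(y)\ge\psi(x')$. Since $Y$ is compact, $x'\in\operatorname{conv}Y$. □

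**Theorem 5.3.** *Let $H$ be a subdivision of the ladder of length $k\ge6\Gamma^r$, where $r\ge 0$ is an integer. There is an instance with dependency graph $H$ and subsets of size six whose $t$-lattice rank exceeds $r$.*

*Proof.* Start with the periodic instance. For each subdivided edge $\{V,V'\}$ of the ladder, use copies of $V$ as the new subsets. Require equal choices along this path, and impose the original relation between the last copy and $V'$. The resulting instance $(G,\mathcal V)$ has no solution. Let $\phi$ be the integral linear map that duplicates coordinates accordingly, and put $P=\phi^{-1}(\mathrm{QSTAB}(\overline G))$.

Let $x\in X(I)$ and extend its low walk across $I$. For every edge of the ladder, one of the two walks represents $x$ on the two subsets of that edge as an average of compatible pairs. The same then holds for $\phi(x)$ and every edge of $H$. Since $H$ is triangle-free, every clique of $\overline G$ lies within two adjacent subsets. Hence $X(I)\subseteq P$.

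By Lemma 5.2, $\mathrm{LAT}_t^r(P)$ contains $X([1,k])$, which consists of the vector with all entries $\frac16$. Since $\Pi\phi$ is integral whenever $\Pi$ is, we have $\phi(\mathrm{LAT}_t(P'))\subseteq\mathrm{LAT}_t(\phi(P'))$ for every convex set $P'$. So the vector with all entries $\frac16$ lies in $\mathrm{LAT}_t^r(\mathrm{QSTAB}(\overline G))$. It satisfies $x(V_i)=1$ for all $i$, and therefore does not lie in $\mathrm{STAB}(\overline G)$. □

## 5.2 The Classes of Bounded Split Rank

**Theorem 5.4** (Second characterization)**.** *Let $\mathcal H$ be closed under subgraphs, and fix $d\ge6$ and $t\ge1$. The following are equivalent.*

1. *Some ladder is a minor of no graph in $\mathcal H$.*
2. *The instances in $\mathcal I(\mathcal H,d)$ have bounded lift-and-project rank.*
3. *They have bounded split rank.*
4. *They have bounded $t$-lattice rank.*

*Proof.* Statement 1 implies 2 by Theorems 2.3 and 5.1. By (1), statement 2 implies 3, and 3 implies 4. Suppose that 1 fails. A graph of maximum degree at most three occurs as a minor only if it occurs as a subdivision. Hence $\mathcal H$ contains a subdivision of every ladder, and 4 fails by Theorem 5.3. □

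**Corollary 5.5.** *Fix $d\ge6$ and $t\ge1$. Among instances with at most $k$ subsets, each of size at most $d$, and a series-parallel dependency graph, the largest lift-and-project, split and $t$-lattice ranks are all $\Theta(\log k)$.*

*Proof.* Ladders are series-parallel, so Theorem 5.3 gives the lower bound. A graph of treewidth at most two has a set of at most three vertices whose removal leaves components of at most half its size. Give these vertices distinct colours and recurse, using three new colours on each level. This is a good colouring with $\mathcal O(\log k)$ colours, so Theorem 5.1 applies. □

# 6 Separation of Odd-Clique-Cycle Constraints

Following [6], an *odd clique cycle* is a cyclic sequence $C_1,\dots,C_\ell$ of pairwise disjoint nonempty vertex sets, with $\ell\ge3$ odd, such that each $C_i\cup C_{i+1}$ is a clique of $\overline G$. Its *OCC constraint* is
$$x(C_1\cup\dots\cup C_\ell)\le\frac{\ell-1}{2}.$$
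These constraints generalize the odd-cycle constraints of [19]. They are valid for the first Chvátal closure of the clique relaxation. Adding all of them therefore lowers the bounds in Corollary 4.5 and Theorem 5.3 by at most one.

**Theorem 6.1.** *It is NP-complete to decide whether a rational point $\tilde x$ violates an OCC constraint. This holds even if $\mathcal G$ is series-parallel, all subsets but one have at most two vertices, $\overline G$ has $\mathcal O(|V(G)|)$ maximal cliques, and $\tilde x\in\mathrm{QSTAB}(\overline G)$.*

*Proof.* Membership in NP is clear. We reduce from satisfiability of a CNF formula with $m\ge 1$ clauses and an odd number $n$ of variables.

For each variable $i$, take a 4-cycle $(s_i,t_i,s_i',f_i)$, where $t_i$ and $f_i$ stand for its two literals. Add the edges $s_i's_{i+1}$ for $i<n$ and a path $(s_n',z,y,s_1)$. The resulting graph $F$ is triangle-free. Each of its odd cycles has length $\ell^*=3n+2$ and uses exactly one literal of every variable. So its odd cycles correspond to the truth assignments.

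To obtain $\overline G$, add clause vertices $h_1,\dots,h_m$ that form a clique together with $z$. For each literal in clause $j$, join $h_j$ to that literal vertex and to its two neighbours in $F$. The subsets are $\{z,h_1,\dots,h_m\}$, $\{y\}$ and all pairs $\{s_i,t_i\}$ and $\{f_i,s_i'\}$. Deleting the first subset from $\mathcal G$ leaves a path, so $\mathcal G$ is series-parallel. A maximal clique is determined by its intersection with $V(F)$, so there are $\mathcal O(n)$ of them.

Set
$$\varepsilon=\frac1{2\ell^*m},\qquad\gamma=\frac{1+2\varepsilon(m-1)}{2\ell^*}\ge m\varepsilon.$$
Let $\tilde x$ equal $\frac12-\gamma$ on $V(F)$ and $\varepsilon$ on the clause vertices. All clique constraints hold.

Consider an odd clique cycle of length $\ell$ containing $\beta$ vertices of $F$ and $\eta$ clause vertices. Its constraint is violated if and only if
$$\ell-\beta+2\gamma\beta-2\varepsilon\eta<1.\tag{9}$$
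Each $C_i\cup C_{i+1}$ contains at most two vertices of $F$, so $\beta\le\ell$. If $\beta=0$, then (9) fails because $\ell\ge3$. If $0<\beta<\ell$, it fails because $\gamma\ge m\varepsilon$.

If $\beta=\ell$, every $C_i\cup C_{i+1}$ contains exactly two vertices of $F$. Since $\ell$ is odd, every $C_i$ contains exactly one. These vertices form an odd cycle of $F$, so $\ell=\ell^*$, and (9) holds if and only if $\eta=m$.

In that case, each $h_j$ is adjacent to three consecutive vertices of this cycle. Any three consecutive vertices include $y$ or a literal vertex, and $h_j$ is not adjacent to $y$. So the corresponding assignment satisfies every clause. Conversely, take the cycle of a satisfying assignment, and put each $h_j$ into the set $C_i$ of a true literal of its clause. This is an odd clique cycle with $\beta=\ell$ and $\eta=m$. □

The large subset is essential. If all subsets have bounded size and $\mathcal G$ is series-parallel, then $\overline G$ has bounded treewidth. A clique cycle on a vertex set $U$ can be specified by a cycle through one representative of each $C_i$, together with edges joining the other vertices of $U$ to their representatives. The defining conditions are then expressible in monadic second-order logic. The violation is $\tilde x(U)+\frac12$ minus half the number of representatives, so it can be maximized in polynomial time by [1].

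# 7 Conclusions

For subgraph-closed classes of dependency graphs and a fixed bound $d$ on the subset size, we have characterized when boundedly many rounds of cutting planes suffice. For Chvátal cuts and $d\ge3$, long cycles are the only obstruction. For lift-and-project, split and fixed-dimensional lattice cuts and $d\ge6$, long ladder minors are the only obstruction. Both obstructions are series-parallel, so both already appear at the first step beyond forests.

We do not claim that the thresholds for $d$ are optimal, and the support bound in Theorem 3.2 is certainly generous. For holes with subsets of size at most three, the worst-case Chvátal rank lies between $\Omega(k/\log k)$ and the general bound $\mathcal O(k^2)$ from [14]. Its exact order remains open.
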